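# On the Determination of a Closed Set by the Clarke Subdifferential of Its Distance Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real Banach space. We ask whether a nonempty closed set $C\subset X$ can be recovered from the Clarke subdifferential mapping of
$$d_C(x):=\inf_{c\in C}\|x-c\|.$$
When $X$ is reflexive it can, with no assumption on the set or on the norm. In fact, $d_C$ is then the least nonnegative Lipschitz function $g$ such that $\partial g(x)\subset\partial d_C(x)$ for all $x$. Every nonreflexive space, on the other hand, has an equivalent norm for which a continuum of closed sets share one subdifferential mapping. For separable $X$ we also find all the constant values that $\partial d_C$ can take outside $C$. In particular, a separable space contains a closed set for which $\partial d_C$ is everywhere the whole dual ball if and only if its norm is octahedral.

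## 1. Introduction

Let $C$ and $D$ be nonempty closed subsets of a real Banach space $X\neq\{0\}$. We study the implication
$$\partial d_C(x)=\partial d_D(x)\quad\text{for all }x\in X\qquad\Longrightarrow\qquad C=D. \tag{1}$$
The question is suggested by the work of Burke, Ferris, and Qian [5], whose formulas for $\partial d_C(x)$ take one form when $x\in C$ and another when $x\notin C$. For convex sets the two cases can be told apart by inspecting $\partial d_C(x)$. An example in [5] shows that this is not so for nonconvex sets. Implication (1) asks whether the mapping $\partial d_C$ as a whole still tells them apart.

Section 2 collects the cases that follow from known results. In Section 3 we prove (1), together with an integration formula, for every norm on a reflexive space. In Section 4 we show that (1) fails in every nonreflexive space after a renorming. Thus its validity for all equivalent norms characterizes reflexivity. Section 5 treats, for separable $X$, the extreme situation in which $\partial d_C$ is constant.

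Much is known about functions that are determined up to an additive constant by their subdifferentials (see Borwein and Moors [3], Thibault and Zagrodny [16], and Lassonde [13]). By a theorem of Borwein, Fitzpatrick, and Giles [1], that theory applies to $d_C$ outside $C$ when the norm is uniformly Gâteaux differentiable. These are the results closest to ours. They cannot cover general norms, because $d_C$ need not be determined up to a constant outside $C$, even in the plane (Example 9). To our knowledge, the results of Section 3 are new already for general norms on $\mathbb R^n$. In the negative direction, Borwein and Wang [4] show that a generic nonexpansive function has the dual ball as its subdifferential at every point. Corollary 14 identifies the separable spaces in which a distance function can behave in this way.

We follow the notation of [5]. The dual norm is $\|\cdot\|_0$, and $\mathbb B$ and $\mathbb B^0$ are the closed unit balls of $X$ and $X^*$. The dual unit sphere is $\operatorname{bdry}(\mathbb B^0)$, and $\psi_K^*$ is the support function of $K\subset X^*$. Since the set $P_C(x)$ of nearest points may be empty, we work with
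$$P_C(x,\delta):=\{c\in C:\|x-c\|<d_C(x)+\delta\},\qquad\delta>0.$$
For a locally Lipschitz function $f$, the Clarke directional derivative and subdifferential are
$$f^0(x;h):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+th)-f(y)}{t},\qquad \partial f(x):=\{a\in X^*:\langle a,\cdot\rangle\le f^0(x;\cdot)\}.$$
We use without comment the following facts from [7]: $f^0(x;\cdot)=\psi^*_{\partial f(x)}$; the function $f^0(\cdot\,;h)$ is upper semicontinuous; $\partial(f+g)\subset\partial f+\partial g$; and $f(y)-f(x)\le f^0(z;y-x)$ for some $z\in[x,y]$.

The Fréchet subdifferential $\hat\partial f(x)$ consists of those $a\in X^*$ for which
$$f(x+h)\ge f(x)+\langle a,h\rangle-o(\|h\|).$$
It is contained in $\partial f(x)$. The descent slope of $f$ at $x$ is
$$|\nabla f|(x):=\limsup_{y\to x}\frac{\max\{f(x)-f(y),0\}}{\|x-y\|}.$$
Finally, we use Ekeland's principle [8] in the following form. If $f$ is continuous and bounded below on a closed set $V\subset X$, $x\in V$, and $\theta>0$, then some $z\in V$ satisfies $f(z)+\theta\|z-x\|\le f(x)$ and minimizes $f+\theta\|\cdot-z\|$ over $V$.

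## 2. The Convex Case and the Smooth Case

If $C$ is convex, then by [5, Theorem 1] the set $\partial d_C(x)$ contains $0$ when $x\in C$ and lies in $\operatorname{bdry}(\mathbb B^0)$ when $x\notin C$. Hence $C=\{x:0\in\partial d_C(x)\}$. No pointwise test is available in general.

**Example 1** (cf. [5, Example 15]). In Euclidean space let $C:=\{x:\|x\|\ge1\}$ and $D:=\{0\}$. Then $\partial d_C(0)=\partial d_D(0)=\mathbb B^0$, although $0\in D\setminus C$.

Now let $C$ be arbitrary and suppose that the norm is uniformly Gâteaux differentiable. Then $-d_C$ is Clarke regular on $X\setminus C$ [1, Theorem 8]. Let $g$ be locally Lipschitz with $\partial g\subset\partial d_C$ on $X\setminus C$, and consider a segment in $X\setminus C$ with direction $h$. At almost every point $z$ of the segment, both functions are differentiable along it. By regularity, all elements of $\partial d_C(z)$ then take the same value at $h$, so the two derivatives agree. Therefore $g-d_C$ is locally constant on $X\setminus C$. Since $d_C$ has no local minimum there, the choice $g=d_D$ gives $D\subset C$, and (1) follows by symmetry.

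## 3. The Reflexive Case

For a general norm $g-d_C$ need not be locally constant. We shall prove that $g$ nevertheless inherits the descent slope of $d_C$. Two known facts are needed. Both hold in Asplund spaces, and so in reflexive spaces.

**(F1)** ([9]; [15, Theorem 2.33].) Suppose that $f_1,\dots,f_k$ are Lipschitz near $z$ and that their sum has a local minimum at $z$. Then for every $\eta>0$ there are $z_i\in z+\eta\mathbb B$ and $a_i\in\hat\partial f_i(z_i)$ with $\|a_1+\dots+a_k\|_0\le\eta$.

**(F2)** ([15, Theorems 2.34 and 3.57].) If $f$ is Lipschitz near $z$, then $\partial f(z)$ is the weak\* closed convex hull of the weak\* limits of sequences $a_i\in\hat\partial f(z_i)$ with $z_i\to z$. Consequently, if $b\in\partial f(z)$ and $\langle b,w\rangle<\mu$, then every neighborhood of $z$ contains a point $z'$ with some $a'\in\hat\partial f(z')$ satisfying $\langle a',w\rangle<\mu$.

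The next lemma is familiar from the theory of nearest points (see [2]).

**Lemma 2.** *Let $z\notin C$, $a\in\hat\partial d_C(z)$, and $\eta>0$. Then, for all small $\delta>0$,*
$$\langle a,z-c\rangle\ge(1-\eta)\|z-c\|\qquad\text{for all }c\in P_C(z,\delta).$$

*Proof.* Choose $t\in(0,d_C(z))$ such that $d_C(z-tu)\ge d_C(z)-t\langle a,u\rangle-t\eta/2$ for all unit vectors $u$. If $c\in P_C(z,\delta)$ and $u=(z-c)/\|z-c\|$, then
$$d_C(z-tu)\le\|z-c\|-t<d_C(z)+\delta-t.$$
Thus $\langle a,u\rangle\ge1-\eta$ whenever $\delta\le t\eta/2$. ∎

**Theorem 3.** *Let $X$ be reflexive, let $C\subset X$ be nonempty and closed, and let $U\subset X\setminus C$ be open. If $g:U\to\mathbb R$ is locally Lipschitz and*
$$\partial g(x)\subset\partial d_C(x)\qquad\text{for all }x\in U,$$
*then $|\nabla g|(y)=1$ for every $y\in U$.*

*Proof.* Since $\partial g\subset\mathbb B^0$, the slope is at most $1$. Suppose that $|\nabla g|(y)<1-13\varepsilon$ for some $y\in U$ and $\varepsilon>0$. We show that the sets of almost nearest points can then be shrunk away from any prescribed point, and that this contradicts weak compactness.

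Put $r:=d_C(y)$, $\theta:=1-12\varepsilon$, and
$$\Gamma(z):=g(z)-g(y)+\theta\|z-y\|.$$
There is $\rho\in(0,\varepsilon r]$ such that $V:=y+\rho\mathbb B\subset U$ and $\Gamma(z)\ge\varepsilon\|z-y\|$ on $V$. The set
$$W:=\{z\in V:\Gamma(z)<\varepsilon\rho\}$$
contains $y$ and lies in the interior of $V$, so it is open.

Write $u_z(c):=(z-c)/\|z-c\|$, and let $v$ be the affine map $v(q):=(y-q)/r$. If $z\in V$ and $c\in P_C(z,\rho)$, then
$$\|u_z(c)-v(c)\|\le\frac{\big|r-\|z-c\|\big|}{r}+\frac{\|z-y\|}{r}\le3\varepsilon. \tag{2}$$

*Claim. Given $x\in W$, $\delta>0$, and $q\in X$, there are $x'\in W$ and $\delta'>0$ such that*
$$P_C(x',\delta')\subset P_C(x,\delta)\qquad\text{and}\qquad\operatorname{dist}\big(q,\operatorname{conv}P_C(x',\delta')\big)\ge\varepsilon r. \tag{3}$$

To prove this, set
$$\varphi(z):=d_C(z)+\|z-x\|-d_C(x)\ge0,\qquad\lambda:=\varepsilon\rho/\delta,$$
$$W':=\{z\in V:\Gamma(z)+\lambda\varphi(z)<\varepsilon\rho\}.$$
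Then $W'$ is an open subset of $W$ containing $x$, and $\varphi<\delta$ on $W'$. For $c\in P_C(x',\delta')$ we have
$$\|x-c\|<\|x-x'\|+d_C(x')+\delta'=d_C(x)+\varphi(x')+\delta'.$$
So the inclusion in (3) holds for every $x'\in W'$ once $\delta'$ is small.

By Ekeland's principle, some $z\in W'$ minimizes $\Gamma+\lambda\varphi+\varepsilon\|\cdot-z\|$ over $V$. This function is the sum of $g$, $\lambda d_C$, and a function with Lipschitz constant $\theta+\lambda+\varepsilon$. Hence (F1) yields $z_1,z_2\in W'$, $b\in\hat\partial g(z_1)$, and $a\in\hat\partial d_C(z_2)$ with
$$\|b+\lambda a\|_0\le\theta+\lambda+2\varepsilon. \tag{4}$$
By hypothesis, $b\in\partial d_C(z_1)\subset\mathbb B^0$. There are two cases.

*Case 1: $\langle b,v(q)\rangle\ge1-5\varepsilon$.* Take $x':=z_2$. By Lemma 2, for small $\delta'\le\rho$ every $c\in P_C(x',\delta')$ satisfies $\langle a,u_{x'}(c)\rangle\ge1-\varepsilon/\lambda$. Then (4) gives $\langle b,u_{x'}(c)\rangle\le\theta+3\varepsilon$, and (2) gives
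$$\langle b,v(c)\rangle\le\theta+6\varepsilon=1-6\varepsilon.$$
Therefore $\langle b,c-q\rangle\ge\varepsilon r$ for all $c\in P_C(x',\delta')$.

*Case 2: $\langle b,v(q)\rangle<1-5\varepsilon$.* Since $b\in\partial d_C(z_1)$, (F2) yields $x'\in W'$ and $a'\in\hat\partial d_C(x')\subset\mathbb B^0$ with $\langle a',v(q)\rangle<1-5\varepsilon$. By Lemma 2 and (2), for small $\delta'\le\rho$ every $c\in P_C(x',\delta')$ satisfies $\langle a',v(c)\rangle\ge1-4\varepsilon$. Therefore $\langle a',q-c\rangle\ge\varepsilon r$ for all $c\in P_C(x',\delta')$.

In both cases the last inequality extends to the convex hull, and the claim is proved.

Now list all finitely supported probability vectors on $\mathbb N$ with rational entries as $\alpha^1,\alpha^2,\dots$, allowing repetitions so that $\alpha^n$ is supported in $\{1,\dots,n\}$. Start with $(x_1,\delta_1):=(y,\rho)$. Given $(x_n,\delta_n)$, choose $c_n\in P_C(x_n,\delta_n)$ and put $q_n:=\sum_{i\le n}\alpha_i^nc_i$. Apply the claim to $x_n,\delta_n,q_n$ to obtain $(x_{n+1},\delta_{n+1})$.

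The sequence $\{c_n\}$ is bounded, so it has a weak cluster point $\bar c$. For each $n$, this point lies in the closed convex hull of $P_C(x_{n+1},\delta_{n+1})$, whence $\|\bar c-q_n\|\ge\varepsilon r$. But $\bar c$ also lies in the closed convex hull of $\{c_n\}$, in which $\{q_n\}$ is dense. This is a contradiction. ∎

*Remark.* No nearest points were used. This matters, since a reflexive space whose norm is not Kadec contains a closed set $C$ with $P_C(x)=\varnothing$ throughout a nonempty open set (Konyagin's theorem; see [2]).

Applying Theorem 3 to the average of $g$ and $d_C$ makes the two functions descend together. This gives an integration formula.

**Theorem 4.** *Let $X$ be reflexive and let $C\subset X$ be nonempty and closed. Let $g:X\to\mathbb R$ be Lipschitz, with $\partial g(z)\subset\partial d_C(z)$ for all $z\notin C$. Then for each $x\in X$ there is a sequence $\{c_n\}\subset C$ such that $\|x-c_n\|\to d_C(x)$ and*
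$$g(x)=d_C(x)+\lim_{n\to\infty}g(c_n). \tag{5}$$
*In particular,*
$$\inf_Cg\le g(x)-d_C(x)\le\sup_Cg. \tag{6}$$
*If $X$ is finite dimensional, then $g(x)=d_C(x)+g(\bar x)$ for some $\bar x\in P_C(x)$.*

*Proof.* We may assume that $r:=d_C(x)>0$. The interior of $V:=x+r\mathbb B$ misses $C$, so $g$ has Lipschitz constant $1$ on $V$. Put $f:=(g+d_C)/2$. Since $\partial d_C$ is convex valued, $\partial f\subset\partial d_C$ on $X\setminus C$.

Let $\theta\in(0,1)$. By Ekeland's principle, some $y\in V$ satisfies $f(y)+\theta\|y-x\|\le f(x)$ and minimizes $f+\theta\|\cdot-y\|$ over $V$. If $y$ were interior to $V$, then $|\nabla f|(y)\le\theta$, contrary to Theorem 3. Thus $\|y-x\|=r$, and so
$$[g(y)-g(x)+r]+d_C(y)\le2(1-\theta)r.$$
Both terms on the left are nonnegative. Letting $\theta\uparrow1$, we obtain points $y_n$ with $\|y_n-x\|=r$, $d_C(y_n)\to0$, and $g(y_n)\to g(x)-r$. Any $c_n\in C$ with $\|c_n-y_n\|\to0$ satisfy (5), and (6) follows. In finite dimensions, pass to a convergent subsequence. ∎

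**Corollary 5.** *Let $X$ be reflexive and let $C\subset X$ be nonempty and closed. Then $d_C$ is the least of the nonnegative Lipschitz functions $g$ on $X$ satisfying $\partial g(x)\subset\partial d_C(x)$ for all $x\in X$.*

This follows from (6). It describes $d_C$, and hence $C$, in terms of the mapping $\partial d_C$ alone. The determination of $C$ is also local, and needs only an inclusion.

**Corollary 6.** *Let $C$ and $D$ be nonempty closed subsets of a reflexive space and let $U$ be open. If $\partial d_D(x)\subset\partial d_C(x)$ for all $x\in U$, then $D\cap U\subset C$. In particular, (1) holds.*

*Proof.* The slope of $d_D$ is $0$ on $D$. By Theorem 3 it is $1$ on $U\setminus C$. ∎

## 4. The Nonreflexive Case

We begin with two lemmas, valid in every Banach space, that produce distance functions with large subdifferentials.

**Lemma 7.** *Let $f:X\to[0,\infty)$ have Lipschitz constant $1$, and suppose that*
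$$\inf_{u\in\mathbb B}f(x-f(x)u)=0\qquad\text{for all }x\in X.$$
*Then $C:=f^{-1}(0)$ is nonempty and $f=d_C$.*

*Proof.* Given $x_0\in X$ and $\eta>0$, choose successively $x_{k+1}\in x_k+f(x_k)\mathbb B$ with $f(x_{k+1})\le2^{-k-1}\eta$. This sequence converges to a point of $C$ within distance $f(x_0)+\eta$ of $x_0$. Hence $d_C\le f$. The reverse inequality follows from the Lipschitz condition. ∎

**Lemma 8.** *Let $\{a_n\}\subset\mathbb B^0$ and $\{u_m\}\subset\mathbb B$ satisfy*
$$\lim_{m\to\infty}\langle a_n,u_m\rangle=1\qquad\text{for every }n. \tag{7}$$
*Let $K$ be the weak\* closed convex hull of $\{a_n\}$ and let $p:=\psi_K^*$. For every index $j$ and every $\varepsilon>0$ there is $G:X\to\mathbb R$ such that $a_j\le G\le a_j+\varepsilon$ and, for all $x,y\in X$ and $t\in\mathbb R$,*
$$G(x)-G(y)\le p(x-y), \tag{8}$$
$$\lim_{m\to\infty}G(x+tu_m)=G(x)+t, \tag{9}$$
$$\partial G(x)=K. \tag{10}$$

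*Proof.* Each $a_n$ satisfies (8) and (9). These two properties are preserved by adding constants, by finite maxima and minima, and by uniform limits.

Let $(b_k,\gamma_k)$, $k\ge1$, run through $\{a_n:n\in\mathbb N\}\times\mathbb Q$, with each pair occurring infinitely often. Put $\tau_k:=\varepsilon2^{-k^2}$ and $\sigma_k:=\sum_{i>k}\tau_i$, so that $\sigma_0\le\varepsilon$ and $\sigma_k/\tau_k\to0$. Define $G_0:=a_j$ and
$$G_k:=\max\big\{G_{k-1},\ \min\{G_{k-1}+\tau_k,\ b_k-\gamma_k\}\big\}.$$
Since $0\le G_k-G_{k-1}\le\tau_k$, these functions converge uniformly to a function $G$ with $0\le G-G_k\le\sigma_k$. Only (10) remains to be proved.

By (8), $G^0(x;h)\le p(h)$. Suppose that the inequality is strict for some $x$ and $h$. Then $G^0(x;h)<\beta<\langle b,h\rangle$ for some $b\in\{a_n\}$ and $\beta\in\mathbb R$. Hence there is $s>0$ such that
$$G(x+s_2h)-G(x+s_1h)\le\beta(s_2-s_1)\qquad\text{for }0\le s_1<s_2\le s. \tag{11}$$
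In particular, some rational $\gamma$ satisfies $(b-G)(x)<\gamma<(b-G)(x+sh)$.

Take $k$ large with $(b_k,\gamma_k)=(b,\gamma)$. By the intermediate value theorem there are $0<s_1<s_2<s$ such that $b-G_{k-1}$ equals $\gamma$ at $x+s_1h$ and $\gamma+\tau_k$ at $x+s_2h$. At both points $G_k=b-\gamma$. Moreover, $\tau_k\le2\|h\|(s_2-s_1)$, because $b-G_{k-1}$ has Lipschitz constant $2$. Thus (11) gives
$$\langle b,h\rangle-\beta\le\frac{\sigma_k}{s_2-s_1}\le2\|h\|\frac{\sigma_k}{\tau_k}.$$
Letting $k\to\infty$ through such indices gives a contradiction. ∎

*Remark.* The use of a segment in the dual sphere to produce nonaffine solutions of the eikonal equation appears in Caffarelli and Crandall [6] and in Lê and Tapia-García [14, Example 3.1]. Those papers also represent entire differentiable solutions as signed distance functions. Lemma 8 combines this device with oscillation of the kind found in [4]. It does not require the functionals $a_n$ to have a common norming vector, and so $K$ may contain $0$.

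**Example 9.** Give $\mathbb R^2$ the maximum norm, let $a_1,a_2$ be the coordinate functionals, and let $u_m=(1,1)$. Lemma 8 provides $G$ and $H$ with $a_1\le G\le a_1+1$, $a_2\le H\le a_2+1$, and $\partial G=\partial H\equiv[a_1,a_2]$. By (9) and Lemma 7, $\max\{G,0\}$ is a distance function $d_C$. The half plane $\{a_1>0\}$ misses $C$. On it $\partial H=\partial d_C$, yet $H-d_C$ is unbounded.

**Theorem 10.** *Every nonreflexive Banach space has an equivalent norm for which there is a strictly increasing family $\{C_t\}_{t\in\mathbb R}$ of nonempty closed sets satisfying*
$$\partial d_{C_s}(x)=\partial d_{C_t}(x)\qquad\text{for all }x\in X\text{ and }s,t\in\mathbb R.$$

*Proof.* By a theorem of James [11], nonreflexivity provides sequences $\{a_n\}\subset\mathbb B^0$ and $\{u_m\}\subset2\mathbb B$ with
$$\langle a_n,u_m\rangle=\begin{cases}1&\text{if }n\le m,\\0&\text{if }n>m.\end{cases} \tag{12}$$
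Replace the norm by the equivalent norm
$$\max\Big\{\tfrac12\|x\|,\ \sup_n|\langle a_n,x\rangle|,\ \sup_{n,k}\langle a_n-a_k,x\rangle\Big\},$$
to which all notation now refers. Then $a_n\in\mathbb B^0$, $u_m\in\mathbb B$, and (7) holds. With $K$ and $p$ as in Lemma 8,
$$p(h)+p(-h)\le\|h\|\qquad\text{and}\qquad p(-u_m)\le0. \tag{13}$$
Choose functions $G_n$ satisfying (8)–(10) and $a_n\le G_n\le a_n+1/n$. Put
$$F:=\sup_nG_n,\qquad\ell:=\limsup_{n\to\infty}a_n=\limsup_{n\to\infty}G_n,\qquad f:=F-\ell\ge0.$$
Both $F$ and $\ell$ are finite and satisfy (8). So $f$ has Lipschitz constant $1$, by (13). The function $\ell$ is convex, and (12) gives
$$\ell(x+tu_m)=\ell(x)\qquad\text{for all }x,\ t,\ m. \tag{14}$$

*Step 1: $f$ is a distance function.* Fix $x$ and $\eta>0$, and put $t:=f(x)$. Choose $N$ with $G_n(x)\le\ell(x)+\eta$ for $n>N$. For these $n$ and all $m$, (8) and (13) give $G_n(x-tu_m)\le\ell(x)+\eta$. For $n\le N$, (9) gives
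$$\lim_{m\to\infty}G_n(x-tu_m)=G_n(x)-t\le\ell(x).$$
In view of (14), $\limsup_mf(x-tu_m)\le\eta$. By Lemma 7, $f=d_C$ for $C:=f^{-1}(0)$.

*Step 2: $\partial F\equiv K$.* Given $x$ and $t>0$, there is $n$ with
$$f(x+tu_n)\ge\langle a_n,x\rangle+t-\ell(x)>0.$$
Thus the set $\{F>\ell\}$ is dense. Near each of its points, $F$ is the maximum of finitely many of the $G_n$, because these functions share a Lipschitz constant. A nonempty open set cannot be covered by finitely many nowhere dense sets. Hence every nonempty open set contains a ball on which $F$ coincides with a single $G_n$, and there $\partial F=K$. Upper semicontinuity now gives $F^0(x;h)\ge p(h)$ for all $x$ and $h$. The reverse inequality follows from (8).

*Step 3: for all $x$ and $h$,*
$$d_C^0(x;h)=p(h)+(-\ell)^0(x;h). \tag{15}$$
The inequality $\le$ follows from Step 2 and the sum rule. Let $\beta<(-\ell)^0(x;h)$. There are points $x'$ arbitrarily near $x$ such that $\ell(x')-\ell(x'+th)>\beta t$ for some $t>0$. By continuity and convexity,
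$$\ell(z)-\ell(z+sh)>\beta s$$
for all $z$ near $x'$ and all $s\in(0,t]$. Therefore $f^0(x';h)\ge F^0(x';h)+\beta=p(h)+\beta$. Upper semicontinuity yields (15).

Finally, put $C_t:=C+tu_1$, so that $d_{C_t}(x)=d_C(x-tu_1)$. By (14) and (15), $\partial d_{C_t}(x)$ does not depend on $t$. By (8), (13), and (14), $f$ is nondecreasing in the direction $u_1$, so $C_s\subset C_t$ for $s<t$. If equality held, $C$ would be invariant under translation by $(t-s)u_1$. This is impossible, since for $c\in C$
$$f(c+\tau u_1)\ge\langle a_1,c\rangle+\tau-\ell(c)\to\infty\qquad\text{as }\tau\to\infty.\qquad∎$$

**Example 11.** No renorming is needed in $c_0$. Let $a_n$ be the coordinate functionals and let $u_m=e_1+\dots+e_m$. Then $\ell=0$, and $f=F$ has Lipschitz constant $1$ for the usual norm. The proof gives a nonempty closed nowhere dense set $C$ with
$$\partial d_C(x)=\{a\in\ell_1:a\ge0,\ \|a\|_1\le1\}\qquad\text{for all }x\in c_0.$$
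All translates of $C$ share this subdifferential mapping.

Corollary 6 and Theorem 10 together give the following characterization.

**Theorem 12.** *For a real Banach space $X$ the following statements are equivalent:*

(a) *$X$ is reflexive.*

(b) *For every equivalent norm and all nonempty closed $C$ and $D$, the inclusion $\partial d_D\subset\partial d_C$ on $X$ implies $D\subset C$.*

(c) *For every equivalent norm and all nonempty closed $C$ and $D$, the equality $\partial d_D=\partial d_C$ on $X$ implies $D=C$.*

## 5. The Case of a Constant Subdifferential

We now fix the norm and ask which constant values are possible. For convex $C$ and $x\notin C$, the set $\partial d_C(x)$ is a convex subset of $\operatorname{bdry}(\mathbb B^0)$. For arbitrary closed sets in a separable space, the constant values turn out to be exactly the weak\* closures of such subsets.

**Theorem 13.** *Let $X$ be separable, let $K\subset\mathbb B^0$ be nonempty, convex, and weak\* closed, and let $p:=\psi_K^*$. The following statements are equivalent:*

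(a) *There is a nonempty closed set $C\ne X$ with $\partial d_C(x)=K$ for all $x\notin C$.*

(b) *There is a nonempty closed set $C$ with $\partial d_C=K$ on some nonempty open subset of $X\setminus C$.*

(c) *For all $h_1,\dots,h_k\in X$ and $\varepsilon>0$ there is $u\in\mathbb B$ with*
$$p(h_i+u)>p(h_i)+1-\varepsilon,\qquad i=1,\dots,k. \tag{16}$$

(d) *$K$ is the weak\* closure of a convex subset of $\operatorname{bdry}(\mathbb B^0)$.*

*Proof.* Clearly (a) implies (b).

(b) ⇒ (c). Let $V\subset X\setminus C$ be an open ball on which $\partial d_C=K$. Then $d_C(x)-d_C(y)\le p(x-y)$ for $x,y\in V$. Let $O_i$ be the set of those $y\in V$ for which some $t>0$ satisfies
$$t(1+\|h_i\|)<\operatorname{dist}(y,X\setminus V)\quad\text{and}\quad d_C(y+th_i)-d_C(y)>t\big(p(h_i)-\varepsilon/2\big).$$
This set is open. It is dense in $V$ because $d_C^0(\cdot\,;h_i)=p(h_i)$ on $V$. Choose $y\in O_1\cap\dots\cap O_k$, with corresponding numbers $t_i$, and note that $t_i<d_C(y)$.

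Take $c\in P_C(y,\tfrac{\varepsilon}{2}\min_it_i)$ and put $u:=(y-c)/\|y-c\|$. Then $d_C(y-t_iu)<d_C(y)-t_i(1-\varepsilon/2)$, and so
$$t_i\,p(h_i+u)\ge d_C(y+t_ih_i)-d_C(y-t_iu)>t_i\big(p(h_i)+1-\varepsilon\big).$$

(c) ⇒ (d). Let $\{h_n\}$ be a sequence each of whose tails is dense in $X$. Using (c), choose $u_1,u_2,\ldots\in\mathbb B$ successively so that
$$p\Big(h_n+\sum_{j=n}^{m}u_j\Big)>p\Big(h_n+\sum_{j=n}^{m-1}u_j\Big)+1-2^{-m}\qquad\text{for }n\le m.$$
Let $a_{n,m}\in K$ attain the supremum that defines the left side. Adding these inequalities gives
$$\big[p(h_n)-\langle a_{n,m},h_n\rangle\big]+\sum_{j=n}^m\big[1-\langle a_{n,m},u_j\rangle\big]<2^{1-n}.$$
Every bracket is nonnegative. So a weak\* cluster point $a_n\in K$ of $\{a_{n,m}\}_{m\ge n}$ satisfies
$$\big[p(h_n)-\langle a_n,h_n\rangle\big]+\sum_{j=n}^\infty\big[1-\langle a_n,u_j\rangle\big]\le2^{1-n}.$$
Convergence of the series gives (7), whence $\operatorname{conv}\{a_n\}\subset\operatorname{bdry}(\mathbb B^0)$. The bound on the first term and the choice of $\{h_n\}$ give $\sup_n\langle a_n,h\rangle=p(h)$ for all $h$. Thus $\operatorname{conv}\{a_n\}$ is weak\* dense in $K$.

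(d) ⇒ (a). Since $\mathbb B^0$ is weak\* compact and metrizable, the convex set in (d) contains a weak\* dense sequence $\{a_n\}$. We have $\|a_1+\dots+a_m\|_0=m$, so some $u_m\in\mathbb B$ satisfies $\langle a_n,u_m\rangle>1-1/m$ for all $n\le m$. Let $G$ be given by Lemma 8. By (9) and Lemma 7, $\max\{G,0\}=d_C$ with $C:=\{G\le0\}\neq X$. Outside $C$ we have $\partial d_C=\partial G=K$. ∎

The norm is called *octahedral* when (c) holds with $p=\|\cdot\|$. The usual norms of $\ell_1$, $L_1[0,1]$, and $C[0,1]$ are examples. For $K=\mathbb B^0$, the equivalence of (c) and (d) is a variant of the dual characterization of Kadets, Shepelska, and Werner [12, Theorem 1.1 and Corollary 3.5]. We can now say when the behavior in Example 1 is possible at every point.

**Corollary 14.** *For a separable Banach space $X\ne\{0\}$ the following statements are equivalent:*

(a) *The norm is octahedral.*

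(b) *There is a nonempty closed set $C$ with $\partial d_C=\mathbb B^0$ on some nonempty open set.*

(c) *$X$ can be partitioned into nonempty closed sets $C_t$, $t\in\mathbb R$, such that $\partial d_{C_t}(x)=\mathbb B^0$ for all $x\in X$ and all $t$.*

*Moreover, these statements hold for some equivalent norm if and only if $X$ contains an isomorphic copy of $\ell_1$.*

*Proof.* Clearly (c) implies (b). The open set in (b) is not contained in $C$, since $\partial d_C=\{0\}$ on the interior of $C$. So (b) implies (a) by Theorem 13.

Assume (a). The proof of Theorem 13 yields a function $G$ satisfying (8)–(10) with $K=\mathbb B^0$. Put $C_t:=G^{-1}(t)$. By (9), Lemma 7 applies to $|G-t|$, using the directions $\pm u_m$. Thus $C_t\ne\varnothing$ and $d_{C_t}=|G-t|$. It follows that $\partial d_{C_t}=\mathbb B^0$ outside $C_t$. By (10), $C_t$ has empty interior, so upper semicontinuity extends this equality to all of $X$.

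The last assertion follows from Godefroy's theorem that $X$ has an equivalent octahedral norm if and only if it contains a copy of $\ell_1$ ([10]; see also [12, Theorem 1.2]). ∎

## 6. Concluding Remarks

For a convex set, membership of $x$ can be read from the single value $\partial d_C(x)$. For an arbitrary closed set in a reflexive space, it can be read from the values of $\partial d_C$ on any neighborhood of $x$ (Corollary 6). In $c_0$ and $\ell_1$ with their usual norms, even the entire mapping may fail to reveal it (Example 11 and Corollary 14).

Two matters are left open. First, the renorming in Theorem 10 cannot be omitted: by Section 2, (1) holds for every uniformly Gâteaux differentiable norm, whether or not the space is reflexive. We do not have a geometric description of the individual norms on a nonreflexive space for which (1) holds.

Second, the implication (b) ⇒ (c) of Theorem 13 does not use separability. Hence a closed set with $\partial d_C\equiv\mathbb B^0$ forces the norm to be octahedral in any Banach space. We do not know whether every nonseparable space with an octahedral norm contains such a set.
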